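# The Shape and Complexity of Identified Sets in Linear Quantile Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can be the sharp identified set for the slope in the quantile panel model of Khan and Tamer (2026a). We fix one quantile, let the slope range over $\mathbb R^k$, and maintain the within-panel rank condition. With two periods, the nonempty identified sets are exactly the compact convex sets. With three, they are the compact sets that each outside point can avoid along a half-line in some planar projection. With $T\geq4$, they are the compact sets determined by their $(T-1)$-dimensional projections, so every nonempty compact set occurs once $T\geq\max\{4,k+1\}$. We then bound how far exact computation can be improved. For fixed $k$ and $T\geq3$, the largest number of connected components produced by $J$ support points is of order $J^{2k}$, which matches Khan and Tamer's enumeration bound. Deciding point identification takes polynomial time with two periods, but is coNP-hard with three when $k$ is part of the input. For fixed $k$ and $T\geq2k+1$, it cannot be decided in time $J^{2k-\varepsilon}$ unless the strong exponential time hypothesis fails. The component counts, and the shapes up to any prescribed error, persist on open sets of outcome distributions.

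## 1 Introduction

The usefulness of a sharp identified set depends on its shape. A convex set can be summarized by bounds and explored by local search. A set with many separated pieces cannot. This paper asks which shapes arise in short quantile panels, and how much work is needed to find them.

The model is

$$Y_t=X_t'\beta+A+U_t,\qquad 0\in Q_\tau(U_t\mid X,A),\qquad t=1,\dots,T,$$

where $X=(X_1,\dots,X_T)$ and neither the individual effect $A$ nor serial dependence is restricted. Khan and Tamer (2026a), henceforth KT, characterize its sharp set $\Theta_I$ by a coupling problem. When the data have $J$ support points and there are $k$ coefficients, they recover $\Theta_I$ by solving linear programs on the $O(J^{2k})$ faces of a hyperplane arrangement. They allow for separate components and caution that enumeration can be costly. They do not exhibit a nonconvex sharp set, and each set that they compute in closed form is convex when the parameter space is. This leaves open whether the model has enough structure to make enumeration unnecessary.

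Other work on short quantile panels changes the assumptions. Rosen (2012) obtains bounds under a conditional independence restriction, and Khan and Tamer (2026b) obtain point identification under stationarity. Disconnected identified sets are known in instrumental variable models (Chesher and Smolinski, 2012). Molinari (2020) surveys the computational difficulties of partial identification, and Boushehrian et al. (2026) prove lower bounds on the size of analytical bounds with discrete instruments. Our question is analogous to asking which sets are sets of equilibrium prices (Mas-Colell, 1977) or Nash equilibria (Datta, 2003).

The third period matters for the following reason. A slope is admissible when individuals can be sorted into groups whose residuals have a common quantile in every period. Someone whose residual is very high in one period and very low in the others needs a partner with the opposite pattern. Different partners can become available at different slopes. The model can therefore express "either this inequality holds or that one does."

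We obtain three results. First, Theorem 3.1 gives a necessary and sufficient condition for a set to be an identified set under the rank condition, for every $T\geq2$, $k$, and $\tau$. The cases $T=2$, $T=3$, and $T\geq4$ all differ. With two coefficients, for example, three periods can produce any finite set but cannot produce a circle. Four periods can produce any nonempty compact set.

Second, the exponent in KT's enumeration is optimal. For fixed $k$ and $T\geq3$, the sharp set can have order $J^{2k}$ components (Theorem 5.1). Under the strong exponential time hypothesis, and with $T\geq2k+1$, the same exponent is needed merely to decide whether a known admissible slope is the only one (Theorem 5.2).

Third, these features do not depend on atoms or ties. The component counts persist, and the shapes persist approximately, on open sets of distributions that include normal mixtures (Theorem 6.1).

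All results concern population distributions at a single quantile. They are worst-case statements, and the constructions use the freedom in serial dependence that the model allows.

Section 2 sets up the model. Section 3 states the classification and establishes necessity, and Section 4 supplies the constructions. Section 5 treats computation and Section 6 treats continuous outcomes. Longer proofs are in the appendices.

## 2 Model and the sharp identified set

### 2.1 The maintained restriction

Fix $\tau\in(0,1)$, $T\geq2$, and $k\geq1$. The parameter space is $\mathbb R^k$. A path $x$ is a $T\times k$ matrix with rows $x_t'$, and $P_x$ is the law of $Y$ given $X=x$. We write $\iota$ for a vector of ones and $e_t$ for a unit vector. The rank condition is

$$(X_t-X_s)'c=0\text{ almost surely for all }s,t\quad\Longrightarrow\quad c=0. \tag{R}$$

For a law $\mu$ on $\mathbb R^T$, let $Q(\mu)$ be the set of vectors $v$ such that

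$$\mu(r_t<v_t)\leq\tau\leq\mu(r_t\leq v_t),\qquad t=1,\dots,T.$$

The law of a random vector $R$ is *feasible* if $R$ can be coupled with a scalar $A$ so that $A\iota\in Q(\operatorname{Law}(R\mid A))$ almost surely. By iterated expectations, these are exactly the mixtures of laws whose coordinates have a common $\tau$-quantile. In particular, the feasible laws form a convex set. Define

$$D(P)=\{d\in\mathbb R^T:\ \text{the law of }Y-d\text{ is feasible when }Y\sim P\}.$$

Note that $D(P)+\mathbb R\iota=D(P)$.

We use four facts from KT.

* **(K1)** A slope $b$ is in $\Theta_I$ if and only if $(Y,X)$ can be coupled with an $A$ that is a $\tau$-quantile of every $Y_t-X_t'b$ given $(X,A)$ (their Theorem 4.2).
* **(K2)** In such a coupling, $A$ lies between the conditional essential infimum and supremum, given $X$, of each residual (proof of their Lemma 3.5).
* **(K3)** Under finite support, $A$ can be restricted to the residual values, and feasibility is a linear program of polynomial size (their Theorem 6.1).
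* **(K4)** With $J$ support points, $\Theta_I$ is a union of relatively open faces of the arrangement of at most $\binom{TJ}{2}$ hyperplanes on which two residuals in one path tie (their Proposition 6.6 and Appendix B.4).

### 2.2 Pathwise sets

**Lemma 2.1 (Closedness and compactness).**

1. If $P_n\to P$ weakly and $d_n\in D(P_n)$ has first coordinate zero, then $(d_n)$ is bounded and its limit points lie in $D(P)$.
2. There is a set $\mathcal X_0$ of paths, of probability one, such that $\Theta_I=\{b:xb\in D(P_x)\text{ for every }x\in\mathcal X_0\}$.
3. Under (R), $\Theta_I$ is compact.

The proof is in Appendix B. It requires no support or moment condition.

Call a pair $(x,P)$ a *design*. It imposes the restriction $xb\in D(P)$. This restriction is unchanged if we multiply outcomes and regressors by one positive number, or add one vector to every $x_t$. Any countable family of designs with bounded outcomes can therefore be made uniformly bounded, with distinct paths. Giving each path positive probability produces a law of $(Y,X)$ whose sharp set is the intersection of the restrictions. Translating $P$ by $xb_0$ changes a restriction to $x(b-b_0)\in D(P)$.

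**Example 2.2 (Slabs).** As in KT's Example 4.5, let $P=\tau\delta_0+(1-\tau)\delta_{h\iota}$ with $h\geq0$. Then $Q(P)=[0,h]^T$. Together with (K2), this gives

$$D(P)=\{d:\max_td_t-\min_td_t\leq h\}.$$

Take $x_1=0$ and $x_t=z$ for $t\geq2$, and translate $P$. Any restriction $|z'b-c|\leq h$ is then imposed by a design with two support points. We call this design a *slab*. $\square$

**Example 2.3 (A disconnected set).** Let $T=3$, $\tau=1/2$, and $x=(-1,0,1)'$. The residual vector is $R=(Y_1+b,Y_2,Y_3-b)$. Suppose four outcome vectors are equally likely:

$$y^1=(-20,30,-20),\quad y^2=(-1,0,2),\quad y^3=(12,10,9),\quad y^4=(20,25,20).$$

At $b=1$, assign effect $0$ to $y^1,y^2$ and effect $15$ to the other two. At $b=-1$, assign effect $10$ to $y^1,y^3$ and effect $15$ to the other two. Both couplings are feasible.

At $b=0$, consider a group that contains $y^1$. Its effect $a$ lies in $[0,20]$ by (K2), so $y^1$ has $R_s<a<R_2$ for $s=1,3$. Within the group, $P(R_2\leq a)\geq1/2\geq P(R_s<a)$. Hence some member has $R_2\leq a\leq R_s$. For $s=1$ this forces $a\in[10,12]$, and for $s=3$ it forces $a\in[0,2]$. Thus $\pm1\in\Theta_I$ but $0\notin\Theta_I$. $\square$

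## 3 Characterization of the possible sharp sets

### 3.1 The classification

**Theorem 3.1 (All identified sets).** Let $K\subset\mathbb R^k$ be nonempty. There is a law of $(Y,X)$ satisfying (R) with $\Theta_I=K$ if and only if $K$ is compact and the following condition holds.

* **(a)** For $T=2$: $K$ is convex.
* **(b)** For $T=3$: for each $b\notin K$ there is a linear map $L:\mathbb R^k\to\mathbb R^2$ such that $L(K-b)$ does not meet the half-line $[0,\infty)\times\{0\}$.
* **(c)** For $T\geq4$: for each $b\notin K$ there is a linear map $L:\mathbb R^k\to\mathbb R^{T-1}$ such that $0\notin L(K-b)$.

When such a law exists, it can be chosen bounded and discrete.

A path sees the slope only through $T-1$ index differences. Part (c) says that, from four periods on, this and compactness are the only restrictions on shape. With two or three periods the quantile structure imposes more. The conditions in (b) and (c) are versions of the semiconvexity and generalized convexity studied by Zelinskii et al. (2016).

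**Corollary 3.2 (Periods needed for arbitrary sets).** Every nonempty compact subset of $\mathbb R^k$ is an identified set under (R) if and only if

$$T\geq3\quad(k=1),\qquad\qquad T\geq\max\{4,k+1\}\quad(k\geq2).$$

*Proof.* For $k=1$ and $T=3$, use $L(b)=(0,b)$. For $T\geq\max\{4,k+1\}$, use an injective $L$. In the remaining cases let $K$ be the unit sphere and $b=0$. The sphere is not convex. A map with a nontrivial kernel sends one of its points to zero, and an invertible map of the plane sends one of its points to the half-line. $\square$

### 3.2 Restrictions with two and three periods

**Proposition 3.3 (Two periods).** If $T=2$, then $D(P)$ is convex for every $P$.

A coupling splits $P$ into conditional laws with prescribed quantiles. For a scalar variable, such splittings are described by Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024). The proof below adapts the device of Lipnowski and Ravid (2020), who move each conditional law toward the unconditional one.

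*Proof.* Let $I(\mu)=\{v_2-v_1:v\in Q(\mu)\}$. This is a nonempty compact interval, upper hemicontinuous in total variation. The set $\Delta=\{d_2-d_1:d\in D(P)\}$ contains $I(P)$. By symmetry between the periods, it suffices to show that $\delta\in\Delta$ and $\max I(P)<\delta'<\delta$ imply $\delta'\in\Delta$.

Write $P=\int\mu_a\,d\nu(a)$ with $\delta\in I(\mu_a)$, and put $\mu_{a,s}=P+s(\mu_a-P)$. Consider the sets of $s\in[0,1]$ at which $I(\mu_{a,s})$ meets $(-\infty,\delta']$ and $[\delta',\infty)$, respectively. They are closed, nonempty, and cover $[0,1]$, so they intersect. Let $s(a)$ be the least $s$ with $\delta'\in I(\mu_{a,s})$. Upper hemicontinuity at $P$ bounds $s(a)$ away from zero.

Let $\nu'$ be the probability measure proportional to $d\nu(a)/s(a)$. Then $\int\mu_{a,s(a)}\,d\nu'(a)=P$, and each component has a quantile vector with difference $\delta'$. Hence $\delta'\in\Delta$. $\square$

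With three periods convexity fails, but an excluded point can never be enclosed.

**Proposition 3.4 (Three periods).** Let $T=3$ and $d\notin D(P)$. There is a $w\in\{\pm e_1,\pm e_2,\pm e_3\}$ such that $d+sw\notin D(P)$ for every $s\geq0$.

The proof is in Appendix A.

*Proof of necessity in Theorem 3.1.* Lemma 2.1 gives compactness, and with Proposition 3.3 it gives (a). For $b\notin\Theta_I$, choose $x\in\mathcal X_0$ with $xb\notin D(P_x)$. Let $M:\mathbb R^T\to\mathbb R^{T-1}$ have kernel $\mathbb R\iota$, and put $L=Mx$. If $L(b'-b)=0$, then $xb'\notin D(P_x)$, so $b'\notin\Theta_I$. This gives (c).

When $T=3$, take $w$ from Proposition 3.4 and choose $M$ with $Mw=(1,0)$. If $L(b'-b)=(s,0)$ with $s\geq0$, then $xb'\in xb+sw+\mathbb R\iota$. Again $b'\notin\Theta_I$, which gives (b). $\square$

## 4 Constructing sharp sets

### 4.1 From balanced groups to quantile restrictions

We first remove $\tau$ from the problem. A *configuration* is a finite, finitely supported measure $\rho$ on $[-\infty,\infty]^T$. We require that in some period no point has coordinate $+\infty$, and that in some period no point has coordinate $-\infty$. Infinite coordinates will be replaced by large numbers.

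An *upper set* of a vector $r$ at level $a\in\mathbb R$ is a set $U$ with

$$\{t:r_t>a\}\subseteq U\subseteq\{t:r_t\geq a\}.$$

Divide the mass of $\rho$ into finitely many groups, and give each group a level. Assign to each portion of a point $y$ an upper set of $y-d$ at the level of its group. We say that $\rho$ is *balanced at $d$* if this can be done so that, within each group, every period is in the upper set for the same total mass. A point with finite coordinates can form its own group at a high level. Only points with infinite coordinates need partners.

To exclude a value of $d$ we use a special case of KT's dual multipliers. A *weight function* is a step function $\lambda:\mathbb R\to\mathbb R^T$ whose coordinates sum to zero. The *score* of $y$ at $d$ is

$$\max_{a,U}\ \sum_{t\in U}\lambda_t(a),$$

where $U$ ranges over the upper sets of $y-d$ at $a$. The *total score* is its integral against $\rho$.

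**Lemma 4.1 (Completion).** Fix a configuration $\rho$, constants $C\geq1$ and $W>0$, and zero-sum vectors $\lambda^-,\lambda^+$. There is a law $P$ on $\mathbb R^T$, with at most three more support points than $\rho$, such that the following hold whenever $\|d\|_\infty\leq C$.

1. If $\rho$ is balanced at $d$, then $d\in D(P)$.
2. If a weight function equal to $\lambda^-$ on $(-\infty,-W]$ and to $\lambda^+$ on $[W,\infty)$ has negative total score at $d$, then $d\notin D(P)$.

*Proof.* Enlarge $W$ so that $W>3CT$ and $W>C+|y_t|$ for every finite coordinate of $\rho$. Let $o^\pm$ be a permutation of $(0,3C,\dots,3C(T-1))$ that gives larger coordinates to periods with smaller $\lambda_t^\pm$. Subtracting $d$ preserves this ordering. Hence $\lambda^\pm$ has nonpositive sum on every upper set of $o^\pm-d$.

Let $n$ be the mass of $\rho$ and let $\tau_*=\min\{\tau,1-\tau\}$. Replace $\pm\infty$ by $\pm6W$, add the following points, and normalize to obtain $P$.

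| Point | Location | Mass | Range of residuals |
|---|---|---|---|
| low | $-4W\iota+o^-$ | $2n\tau/\tau_*-n$ | $(-5W,-3W)$ |
| middle | $-2W\iota+o^-$ | $n$ | $(-3W,-W)$ |
| high | $2W\iota+o^+$ | $2n(1-\tau)/\tau_*-n$ | $(W,3W)$ |

For (1), the levels of a balanced division can be taken in $[-W,W]$. Let group $g$ have mass $n_g$ and common upper mass $m_g$. Split the middle point into two further groups, at levels $-3W$ and $-W$. Since its upper sets there are full and empty, respectively, we can arrange that $\sum_gn_g=2n$ and $\sum_gm_g=n$.

Add to group $g$ the masses

$$\tau n_g/\tau_*-(n_g-m_g)\ \text{ of the low point},\qquad(1-\tau)n_g/\tau_*-m_g\ \text{ of the high point}.$$

These are nonnegative and exhaust both points. Every period now has upper share $1-\tau$ in every group, so each level is a common $\tau$-quantile.

For (2), suppose a feasible coupling exists. By (K2), $A\in(-5W,3W)$, so the replaced coordinates behave as if they were infinite. Break ties at random to obtain an upper set $U$ with $P(t\in U\mid A)=1-\tau$ for all $t$. Then $E\sum_{t\in U}\lambda_t(A)=0$. But the three added points have score zero, so this expectation is at most the normalized total score of $\rho$, which is negative. $\square$

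Below, the finite points come in *blocks*. We translate each block by a multiple of $\iota$ so that its residuals, for all $\|d\|_\infty\leq C$, lie in a bounded interval reserved for that block. We call this interval its *zone*, and take $W$ large enough to contain all zones. Outside its zone a point has an empty or full upper set, and so has weight zero.

### 4.2 Sums of staircases

For an integer $n\geq1$, let

$$S_n(\xi)=\min\{\max\{\lfloor\xi\rfloor,0\},\,n^2\}.$$

The next lemma encodes the $n^2$ steps of this function with $2n$ outcome vectors.

**Lemma 4.2 (Staircase inequalities).** Let $T\geq3$, $C\geq1$, and $\theta>0$. For finitely many $i$, fix $w_i,h_i>0$, $c_i\in\mathbb R$, an integer $n_i\geq1$, and a period $t_i\neq1$. There is a law $P$ with at most $2\sum_in_i+4$ support points such that, for $\|d\|_\infty\leq C$,

$$d\in D(P)\quad\Longleftrightarrow\quad\sum_iw_i\,S_{n_i}\!\left(\frac{c_i+d_1-d_{t_i}}{h_i}\right)\geq\theta. \tag{4.1}$$

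*Proof.* Put mass $\theta$ at $f=(+\infty,-\infty,\dots,-\infty)$. Its upper set is always $\{1\}$.

Each term receives one block. Dropping the subscript $i$, take $B>|c|+hn^2+2C$. Before translation, the block is as follows.

| Point | Period 1 | Period $t$ | Other periods | Mass |
|---|---|---|---|---|
| $p_0$ | $-B$ | $c$ | $-2B$ | $wn^2$ |
| $p_j$, $1\leq j<n$ | $-B$ | $c+hj$ | $-2B$ | $w$ |
| $q_\ell$, $1\leq\ell\leq n$ | $hn\ell$ | $-B$ | $B$ | $wn$ |

Let $\xi=(c+d_1-d_t)/h$. If $\xi<n^2$, write $S_n(\xi)=mn+s$ with integers $0\leq m,s<n$.

*Sufficiency.* Suppose $\xi+j\geq n\ell$. At level $hn\ell-d_1$, the point $p_j$ has upper set $\{t\}$, and $q_\ell$ has the complement of $\{1,t\}$ as an upper set. Equal masses of $f$, $p_j$, and $q_\ell$ therefore form a balanced group.

If $\xi\geq n^2$, match $p_0$ with all the $q_\ell$. Otherwise match $p_0$ with $q_1,\dots,q_m$, and match the $s$ points $p_{n-s},\dots,p_{n-1}$ with part of $q_{m+1}$. In both cases the block can absorb mass $wS_n(\xi)$ of $f$. The inequality in (4.1) thus implies balance.

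*Necessity.* Choose a period $u\notin\{1,t\}$. Put $v=hn(m+1)-d_1$ if $\xi<n^2$, and $v=\infty$ otherwise. In the zone of the block, use

$$\lambda(a)=e_u-e_1\quad(a<v),\qquad\lambda(a)=e_t-e_1\quad(a\geq v).$$

Outside all zones, use $e_2-e_1$. The score of $f$ is $-1$, and every other score is $0$ or $1$.

The residual $r$ of $p_j$ has $r_u<r_1$, so it scores $1$ only if $r_t\geq v$. The residual of $q_\ell$ has $r_t<r_1$, so it scores $1$ only if $r_1<v$. If $\xi<n^2$, these two conditions select masses $ws$ and $wmn$. Otherwise they select masses $0$ and $wn^2$. The total score is therefore at most the sum in (4.1) minus $\theta$.

Lemma 4.1 now gives both implications. $\square$

### 4.3 An enclosed excluded point

The following construction shows that Proposition 3.4 has no analogue in longer panels.

**Lemma 4.3 (Enclosure).** Let $T\geq4$ and $C\geq1$. There is a finitely supported $P$ such that $0\notin D(P)$, while $D(P)$ contains every $d$ with $\|d\|_\infty\leq C$ and $\max_td_t-\min_td_t\geq2$.

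*Proof.* Put $\gamma=3C$ and $F=\{4,\dots,T\}$. In the displayed vectors, the last entry is repeated for all periods in $F$. Every point has mass one. The points needing partners are

$$f=(+\infty,-\infty,0,\gamma),\qquad g=(-\infty,+\infty,0,\gamma).$$

A *low* zone lies below $-\gamma$. There the upper set of $f$ omits only period 2, and that of $g$ omits only period 1. A *high* zone lies above $2\gamma$. There their upper sets are $\{1\}$ and $\{2\}$.

Translate the block

$$p=(3\gamma,\gamma,2\gamma,0),\qquad q=(-\gamma,\gamma,0,2\gamma)$$

into a low zone. For $i\in\{1,2\}$ and $j\geq3$, let $z^{ij}$ equal $1$ in period $j$, $0$ in period $i$, and $-\gamma$ elsewhere. Translate each $z^{ij}$ into its own low zone, and each $-z^{ij}$ into its own high zone.

*Inclusion.* The block $\{p,q\}$ can absorb either one of $f$ and $g$. At level $5\gamma/2$, measured before translation, $p$ has upper set $\{1\}$ and balances $g$. At level $\gamma/2$, the upper sets of $p$, $q$, and $f$ are

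$$\{1,2,3\},\qquad\{2\}\cup F,\qquad\{1,3\}\cup F.$$

These cover every period twice.

If $\max_td_t-\min_td_t\geq2$, then $|d_i-d_j|\geq1$ for some $i\leq2<j$. If $d_j-d_i\geq1$, the point $z^{ij}$ has upper set $\{i\}$ at the level of its period-$i$ residual. If $d_i-d_j\geq1$, the point $-z^{ij}$ similarly has the complement of $\{i\}$. In either case this point balances one of $f,g$, and the block $\{p,q\}$ absorbs the other.

*Exclusion.* At $d=0$, use these weights.

| Levels | $\lambda(a)$ |
|---|---|
| zone of $\{p,q\}$ | $e_1+e_2-e_3-e_4$ |
| zone of $z^{ij}$ | $e_1+e_2-2e_j$ |
| zone of $-z^{ij}$ | $2e_j-e_1-e_2$ |
| other $a<\gamma/2$ | $e_1+e_2-2e_4$ |
| other $a\geq\gamma/2$ | $2e_3-e_1-e_2$ |

Both $f$ and $g$ have weight $-1$ at every level. The scores of $p$ and $q$ are $1$ and $0$. Every nonempty upper set of $z^{ij}$ contains $j$, and every upper set of $-z^{ij}$ that contains $j$ is full. These points therefore score zero. The total score is $-1$, and Lemma 4.1 applies. $\square$

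### 4.4 Proof of sufficiency in Theorem 3.1

For each $b_0\notin K$ we construct a finitely supported design $(x,P)$ with

$$xb_0\notin D(P),\qquad xK\subset\operatorname{int}D(P). \tag{4.2}$$

For $T=2$, take a slab that omits $b_0$ and contains $K$ in its interior.

For $T\geq3$, set $x_1=0$ and work with $d=x(b-b_0)$. Once $x$ is chosen, take $C\geq1$ larger than $\|d\|_\infty$ for all $b\in K$, and translate the resulting law by $xb_0$.

For $T=3$, let $L=(L_1,L_2)$ be as in (b). The open sets $\{N|L_2|-L_1>1/N\}$ increase with $N$ and cover $K-b_0$. By compactness, one of them contains it. Take

$$x_2'=NL_1-N^2L_2,\qquad x_3'=NL_1+N^2L_2.$$

Then $\max\{d_1-d_2,d_1-d_3\}>1$ on $K$. Lemma 4.2, applied to $S_1(d_1-d_2)+S_1(d_1-d_3)\geq1$, gives (4.2).

For $T\geq4$, let the last $T-1$ rows of $x$ be $NL$, with $L$ as in (c). For large $N$, $\max_td_t-\min_td_t>2$ on $K$. Lemma 4.3 gives (4.2).

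Since $D(P)$ is closed, each design excludes a neighborhood of $b_0$. Countably many such neighborhoods cover $\mathbb R^k\setminus K$. Add $k$ slabs defining a box with $K$ in its interior, which ensures (R). Combining these designs as in Section 2.2 gives a bounded discrete law with $\Theta_I=K$. $\square$

## 5 Limits to computing the sharp set

### 5.1 The number of components

**Theorem 5.1 (The enumeration bound is attained).** Let $T\geq3$. For all integers $k,n\geq1$, there is a law satisfying (R), with at most $k(4n+6)$ support points, such that

$$\Theta_I=\Bigg(\bigcup_{j=0}^{n^2-1}\big[\,j,\ j+\tfrac12\,\big]\Bigg)^{k}. \tag{5.1}$$

For fixed $k$ and $T\geq3$, the largest number of connected components among laws with at most $J$ support points is therefore of exact order $J^{2k}$.

*Proof.* For each coordinate $i$, use a slab to impose $-1\leq b_i\leq n^2$. Next take the path with $x_2=-e_i$, $x_3=e_i$, and all other rows zero. With $C=n^2+1$, Lemma 4.2 uses $4n+4$ points to impose

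$$S_n(b_i+1)+S_n\big(n^2+\tfrac12-b_i\big)\geq n^2+1.$$

For $0\leq j<n^2$, the left side is $n^2+1$ on $[j,j+\frac12]$ and $n^2$ on $(j+\frac12,j+1)$. Outside $[0,n^2)$, one term vanishes and the inequality fails. This proves (5.1), a set with $n^{2k}$ components.

Conversely, (K4) expresses $\Theta_I$ as a union of convex faces of an arrangement of $O(J^2)$ hyperplanes in $\mathbb R^k$. There are $O(J^{2k})$ such faces. $\square$

Any method that lists the sharp set as a union of connected pieces must thus, in the worst case, produce a constant fraction of the number of pieces in KT's bound.

### 5.2 Deciding point identification

A single question about $\Theta_I$ might still be much easier than listing it. Fix a rational $\tau$. The input is a list of $J$ support points and their probabilities, all rational and of bit length at most $\ell$. We are told that (R) holds and that $0\in\Theta_I$. The *point identification problem* asks whether $\Theta_I=\{0\}$.

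The strong exponential time hypothesis (SETH; Impagliazzo and Paturi, 2001) asserts the following. For every $\delta>0$ there is a $w$ such that satisfiability of formulas with $N$ variables and clauses of width at most $w$ cannot be decided in time $O(2^{(1-\delta)N})$.

**Theorem 5.2 (Complexity of point identification).**

1. For $T=2$, with $k$ part of the input, the problem is solvable in polynomial time.
2. For each $T\geq3$, with $k$ part of the input, it is coNP-hard. It is NP-hard to distinguish a sharp upper bound of $1$ for $b_1$ from a sharp upper bound of $0$.
3. Fix $k\geq1$, $T\geq2k+1$, and $\varepsilon>0$. Under SETH, no deterministic algorithm solves the problem in time $O(J^{2k-\varepsilon}\operatorname{poly}(\ell))$.

KT's method takes time $J^{2k+O(1)}\operatorname{poly}(\ell)$, where the additive constant comes from the linear programs and does not depend on $k$. Under the conditions of part 3, only that constant can be improved. The proof divides the variables of a formula into blocks, as in Williams (2005).

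*Proof.* (1) By Lemma 2.1 and Proposition 3.3, each path restricts $(x_2-x_1)'b$ to a compact interval. By (K4), its endpoints are among the differences between a period-2 and a period-1 outcome value. Test these values using (K3). This gives an explicit polytope, whose coordinate bounds are linear programs.

For the other parts, start with a formula $\Phi$ in conjunctive normal form. Introduce a variable $v_1$, append the literal $\neg v_1$ to every clause, and add the clause $v_1\vee\neg v$ for each original variable $v$. The resulting formula $\Phi'$ is satisfied by the zero assignment. Its other satisfying assignments are exactly those that have $v_1=1$ and satisfy $\Phi$.

(2) Use one coefficient for each variable of $\Phi'$. The slab $0\leq b_i\leq1$ and the inequality $S_1(b_i)+S_1(1-b_i)\geq1$ force $b_i\in\{0,1\}$. A clause requires the sum of its literals, an affine function of $b$, to lie between one and its width. This is a slab. The resulting law has polynomial size, and $\Theta_I$ is the set of satisfying assignments of $\Phi'$.

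(3) We may assume $\varepsilon\leq1$. Let $\Phi$ have $N$ variables and fixed width $w$, so that it has polynomially many distinct clauses. Put $m=\lceil(N+1)/(2k)\rceil$ and $n=2^m$. Add unused variables to $\Phi$ so that $\Phi'$ has $2km$ variables. Identify these with the binary digits of $b_1,\dots,b_k\in\{0,\dots,n^2-1\}$.

Slabs impose $0\leq b_i\leq n^2-1$. For the other designs, use $C=n^2$ and the path with $x_{2i}=-e_i$, $x_{2i+1}=e_i$, and remaining rows zero. A single inequality (4.1) can then involve every $\pm b_i$. The inequality

$$S_n(b_i)+S_n(n^2-b_i)\geq n^2$$

forces $b_i$ to be an integer.

Digit $r$ of $b_i$ equals $\lfloor b_i/2^r\rfloor-2\lfloor b_i/2^{r+1}\rfloor$. For a power of two $h\leq n^2$,

$$\lfloor b_i/h\rfloor=S_n(b_i/h),\qquad-\lfloor b_i/h\rfloor=S_n\!\left(\frac{n^2-1-b_i}{h}\right)+1-\frac{n^2}{h}.$$

Each clause is therefore an inequality of the form (4.1), with positive weights and at most $2(w+1)$ terms. If its threshold is nonpositive, it always holds and is omitted.

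The combined law has $J\leq2^m\operatorname{poly}(N)$ and $\ell\leq\operatorname{poly}(N)$. The explicit constructions of Section 4 produce it in time $2^m\operatorname{poly}(N)$. Its sharp set is $\{0\}$ exactly when $\Phi$ is unsatisfiable. The supposed algorithm would decide this in time $2^{(1-\varepsilon/(2k))N}\operatorname{poly}(N)$ for every fixed $w$, contradicting SETH. $\square$

## 6 Continuous outcomes and stability

Our constructions are discrete, but their conclusions survive perturbation. For a fixed finite list of paths, give the list of conditional outcome laws the product weak topology.

**Theorem 6.1 (Stability).**

1. Let $K$ satisfy the conditions of Theorem 3.1, and let $\varepsilon>0$. There are finitely many paths satisfying (R), and a nonempty open set of conditional outcome laws, on which $\Theta_I$ is within Hausdorff distance $\varepsilon$ of $K$.
2. Let $T\geq3$ and $n\geq1$. There are $2k$ paths satisfying (R), and a nonempty open set of conditional outcome laws, on which $\Theta_I$ has at least $n^{2k}$ components.

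The proof is in Appendix B. Finite mixtures of nondegenerate normal laws are weakly dense. Both conclusions therefore hold for some outcomes with smooth, everywhere positive conditional densities.

## 7 Conclusion

Under the rank condition, the two-period model has a convex sharp set that can be computed in polynomial time from finitely supported data. Three periods remove convexity and leave only a half-line property. Four periods remove that property as well. From three periods on, the order $J^{2k}$ in KT's enumeration is attained by the sharp set itself.

We do not know whether the conditional time bound of Theorem 5.2(3) holds for $3\leq T\leq2k$. It also remains to find economically natural restrictions on the observed distribution that restore convexity in longer panels. Theorem 6.1 shows that smoothness and full support are not enough.

## Appendix A. Proof of the three-period restriction

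We prove Proposition 3.4 in five steps. Translate so that $d=0$. Replacing $(Y,\tau)$ by $(-Y,1-\tau)$ if necessary, assume $\tau\leq1/2$.

*Step 1: a separating function.* The feasible laws form a convex set, which is weakly closed by Lemma 2.1(1). By Hahn–Banach, there are a bounded continuous $\psi$ and an $\epsilon>0$ such that $\int\psi\,dP<-\epsilon$, while $\int\psi\,d\mu\geq0$ for every feasible $\mu$. Put

$$\phi=\epsilon(\lfloor\psi/\epsilon\rfloor+1).$$

This function is upper semicontinuous, takes finitely many values, and satisfies $\psi\leq\phi\leq\psi+\epsilon$.

Call a law *negative* if $\phi$ has negative mean under it. Then $P$ is negative, and no negative law has a $\tau$-quantile common to all three periods. Let $z$ minimize $\phi$, and relabel periods so that $z_1\geq z_2\geq z_3$. Moving any part of a negative law to $z$ leaves it negative.

We show that $w=e_3$ or $w=-e_1$ works. Suppose instead that $se_3$ and $-s'e_1$ belong to $D(P)$, with $s,s'>0$. Every decomposition of $P$ has a negative component. Hence, for some $l$ and $m$, there are negative laws with quantile vectors

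$$(l,l,l+s)\qquad\text{and}\qquad(m-s',m,m). \tag{A.1}$$

*Step 2: moving a level.* For $t\in\{1,3\}$, let $i<j$ be the other two periods. Let $\mathcal N_t(a)$ be the convex set of negative laws for which $a$ is a $\tau$-quantile in periods $i$ and $j$. Define

$$\begin{aligned}
\mathcal H_t&=\{a:\mu(r_t<a)\leq\tau\text{ for some }\mu\in\mathcal N_t(a)\},\\
\mathcal L_t&=\{a:\mu(r_t\leq a)\geq\tau\text{ for some }\mu\in\mathcal N_t(a)\}.
\end{aligned}$$

Their union is $\{a:\mathcal N_t(a)\neq\varnothing\}$. By (A.1), $l\in\mathcal H_3$ and $m\in\mathcal L_1$.

The two sets are disjoint. Otherwise, join two witnessing laws by a segment. The two displayed inequalities define nonempty closed subsets that cover the segment, so both hold at some point. That point is a negative law with a common quantile.

The two sets are also open. Indeed, a sufficiently small translation along $\iota$ preserves negativity, by upper semicontinuity and Fatou's lemma.

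Now let $\mu\in\mathcal N_t(a)$ and $a\leq a'\leq z_j$. The events $\{r_i\leq a'\}$ and $\{r_j\leq a'\}$ each have mass at least $\tau$. Choose a submeasure of $\mu$ giving each event mass exactly $\tau$, drawing first from their intersection and then from their differences. Move all remaining mass to $z$. The result lies in $\mathcal N_t(a')$.

If $z_i\leq a'\leq a$, the same construction applies to $\{r_i\geq a'\}$ and $\{r_j\geq a'\}$, with mass $1-\tau$. By connectedness, moving $a$ to the nearest point of $[z_j,z_i]$ preserves membership in $\mathcal H_t$ or in $\mathcal L_t$.

*Step 3: locating the levels.* In each row below, start from a law in the first column, retain the indicated mass, and move the rest to $z$.

| Starting law | Mass retained | Conclusion |
|---|---|---|
| $\mathcal N_3(z_2)$ | $\tau$ from $\{r_1\leq z_2\}$ | $z_2\in\mathcal L_3$ |
| $\mathcal N_3(z_1)$ | $1-\tau$ from $\{r_2\geq z_1\}$ | $z_1\in\mathcal L_3$ |
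| $\mathcal N_1(z_3)$ | $\tau$ from $\{r_2\leq z_3\}$ | $z_3\in\mathcal H_1$ |

In the first and third rows, the required inequalities follow because $z$ receives mass $1-\tau\geq\tau$. In the second, $z$ receives mass $\tau$, and the mass of $\{r_1<z_1\}$ does not increase.

The first two rows and Step 2 give $z_2<l<z_1$. If $m>z_2$, Step 2 allows us to replace $m$ by $z_2$. The third row and Step 2 then give $m>z_3$. Thus

$$z_3<m\leq z_2<l<z_1,\qquad l\in\mathcal H_3,\qquad m\in\mathcal L_1.$$

*Step 4: extracting three points.* Let $\mu\in\mathcal N_t(a)$ with $z_j\leq a\leq z_i$. Break ties at random so that each of periods $i,j$ is labelled low with probability $\tau$. Here low implies at most $a$, and high implies at least $a$. The label pairs LL, LH, HL, HH have probabilities

$$\theta,\qquad\tau-\theta,\qquad\tau-\theta,\qquad1-2\tau+\theta$$

for some $\theta\in[0,\tau]$. Replace each class by a minimizer of $\phi$ on the corresponding closed region, using $z$ for HL. The mean of $\phi$ is then affine in $\theta$, so it is negative at $\theta=\tau$ or at $\theta=0$. Hence $\mathcal N_t(a)$ contains a law of one of the forms

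$$\tau\delta_{LL}+(1-\tau)\delta_{HH},\qquad\tau\delta_{LH}+\tau\delta_z+(1-2\tau)\delta_{HH}. \tag{A.2}$$

Apply this with $t=3$ and $a=l$. Since $l\notin\mathcal L_3$, the event $\{r_3\leq l\}$ has mass less than $\tau$. This excludes the second form. The first form yields points $p,q$ with

$$p_1,p_2\leq l<p_3,\qquad q_1,q_2,q_3\geq l,\qquad\tau\phi(p)+(1-\tau)\phi(q)<0. \tag{A.3}$$

Next take $t=1$ and $a=m$, and let $u$ be the HH point in (A.2). Since $m\notin\mathcal H_1$, the event $\{r_1<m\}$ has mass greater than $\tau$. The other terms contribute at most $\tau$, because $z_1>m$. Thus $u$ has positive weight and $u_1<m$.

Replacing $u$ by $q$ preserves the quantiles in periods 2 and 3, and reduces the mass of $\{r_1<m\}$ to at most $\tau$. The new law cannot be negative. Therefore

$$u_1<m\leq u_2,u_3,\qquad\phi(u)<\phi(q). \tag{A.4}$$

*Step 5: a common quantile.* Say that two points *bracket* $a$ if $a$ lies weakly between their coordinates in every period. Two of $z,p,u$ bracket some $a\leq l$:

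* If $p_1\leq\max\{p_2,z_2\}$, then $z$ and $p$ bracket $\max\{p_2,z_2\}$.
* If $u_3\geq\min\{u_2,z_2\}$, then $z$ and $u$ bracket $\min\{u_2,z_2\}$.
* Otherwise $u_3<z_2<p_1$. Every $a\in[u_3,p_1]$ lies between $u$ and $p$ in periods 1 and 3. Since $p_2<p_1$ and $u_2>u_3$, some such $a$ also lies between them in period 2.

Give mass $\tau$ to each point of the bracketing pair, and mass $1-2\tau$ to $q$. Since $q\geq a\iota$, this law has $a$ as a common $\tau$-quantile. By minimality of $\phi(z)$ and (A.4), the values of $\phi$ at the pair sum to at most $\phi(p)+\phi(q)$. The law is therefore negative by (A.3), which contradicts Step 1. $\square$

## Appendix B. Compactness and stability

### B.1 Proof of Lemma 2.1

(1) Let $(Y^n,A_n)$ witness $d_n\in D(P_n)$. For every $M$ and $t$, the quantile inequalities give

$$\begin{aligned}
\tau\Pr(A_n+d_{nt}\leq-M)&\leq P_n(Y_t\leq-M),\\
(1-\tau)\Pr(A_n+d_{nt}\geq M)&\leq P_n(Y_t\geq M).
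\end{aligned}$$

Each sequence $A_n+d_{nt}$ is thus tight. As $d_{n1}=0$, it follows that $(A_n)$ is tight and $(d_n)$ is bounded.

Feasibility of a coupling $(R,A)$ is equivalent to

$$E\big[h(A)(\mathbf 1\{R_t\leq A\}-\tau)\big]\geq0,\qquad E\big[h(A)(\tau-\mathbf 1\{R_t<A\})\big]\geq0$$

for all $t$ and all bounded continuous $h\geq0$. As in KT's Appendix A, both integrands are upper semicontinuous. The inequalities therefore pass to weak limits of $(Y^n-d_n,A_n)$.

(2) The same argument shows that the triples $(P,d,\pi)$ in which the coupling $\pi$ witnesses $d\in D(P)$ form a closed set. By (K1) and disintegration, $b\in\Theta_I$ implies $xb\in D(P_x)$ for almost every $x$. Conversely, the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) provides a universally measurable selection from any Borel relation between Polish spaces. After modification on a null set, a selection of pathwise couplings gives the coupling in (K1).

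Choose a countable dense subset of $\Theta_I$, and a probability-one set $\mathcal X_0$ on which all its members satisfy the pathwise restriction. Since each $D(P_x)$ is closed, all of $\Theta_I$ satisfies the restriction on $\mathcal X_0$. The reverse inclusion was just proved.

(3) Part (2) shows that $\Theta_I$ is closed. Under (R), finitely many differences $x_t-x_1$ from paths in $\mathcal X_0$ span $\mathbb R^k$. By (1), each corresponding index is bounded on $\Theta_I$. $\square$

### B.2 Proof of Theorem 6.1

**Lemma B.1.** Let $P$ have finite support and let $E\subset\operatorname{int}D(P)$ be finite. Every weak neighborhood of $P$ contains a nonempty open set of laws $P'$ with $E\subset D(P')$.

*Proof.* After an arbitrarily small generic translation of $P$, we still have $E\subset D(P)$, and no residuals from different periods tie at any $d\in E$. For each such $d$, take a finite coupling as in (K3). In each group, at most one period has a residual equal to the effect. In the other periods, exactly a share $\tau$ lies strictly below it.

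Now move each portion of mass by less than $\eta$ in the supremum norm. The exceptional period, if there is one, has a $\tau$-quantile within $\eta$ of the old effect. For small $\eta$, this value is also a quantile of the other periods. Feasibility thus survives small displacements.

To handle arbitrary additional mass, take $M\geq4(1+\max_{d\in E}\|d\|_\infty)$. Let $G_0$ have independent coordinates, equal to $-M$ with probability $\tau$ and to $M$ otherwise. For small $\epsilon>0$, put

$$G_1=\tau\delta_{-2M\iota}+(1-\tau)\delta_{2M\iota},\qquad P_\epsilon=(1-2\epsilon)P+\epsilon G_0+\epsilon G_1.$$

Fix $\eta$ small, also relative to $\epsilon\min\{\tau,1-\tau\}^T$. Since $P_\epsilon$ has finite support, every law in some weak neighborhood of it has the form $(1-\eta)\widetilde P_\epsilon+\eta\nu$. Here $\widetilde P_\epsilon$ is a displacement of $P_\epsilon$ by less than $\eta$, and $\nu$ is an arbitrary law.

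Fix $d\in E$. The displaced part coming from $P$ is feasible, as shown above. Divide $\eta\nu$ according to the set of periods with a positive residual. Substitute each piece for an equal mass of the displaced point of $G_0$ with that same set. The modified $G_0$ part has common quantile zero.

The removed mass totals $\eta$. Group a share $\tau$ of it with mass $(1-\tau)\eta$ from the upper point of $G_1$, at level $3M/2$. Group the rest with mass $\tau\eta$ from the lower point, at level $-3M/2$. What remains of $G_1$ has common quantile zero. Every group is feasible. $\square$

*Proof of Theorem 6.1.* For part 1, let $F\subset K$ be a finite $\varepsilon$-net, and let $O$ be the open $\varepsilon$-neighborhood of $K$. By compactness, the box and finitely many designs from Section 4.4 give $\Theta_I\subset O$.

For part 2, use the designs of Theorem 5.1. Let $F$ be the set of centers of the cubes in (5.1), and let $O$ be a union of disjoint open neighborhoods of the cubes.

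In both cases, $xF\subset\operatorname{int}D(P_x)$ for every path. In part 1 this is (4.2). In part 2, the slab inequalities are strict and the staircases are locally constant at $F$.

The inclusion $\Theta_I\subset O$ holds for all sufficiently close conditional laws. Otherwise there would be laws converging to the given ones, with admissible slopes $b_n\notin O$. Lemma 2.1(1) and (R) would make $(b_n)$ bounded and produce a limit point in $\Theta_I\setminus O$.

Within this neighborhood, Lemma B.1 supplies a nonempty open set on which $F\subset\Theta_I\subset O$. These inclusions give both conclusions. $\square$
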